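# A Short Proof that the Incumbent Decides Whether to Debate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Klunover and Morgan (2020), a privately informed challenger always agrees to a presidential debate, so the incumbent alone decides whether one is held. We give a short proof of this result. We keep their setting, in which the challenger's quality has a density with full support on $[0,\infty)$ and a finite mean, and her electoral prospects strictly increase with her perceived quality. We also keep the restrictions on the voter's beliefs that their argument uses, and state them explicitly. Unless the incumbent is indifferent, the pure-strategy equilibrium is unique up to a null set of challengers, and mixed strategies produce no other outcome. The proof shows directly that refusing a debate is judged no better than losing one, by comparing just two challengers.

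## 1. Introduction

A presidential debate requires the consent of both candidates, and consent is not always given. The US elections of 1964, 1968 and 1972, for example, went ahead without one. Since a refusal is public, a candidate must consider what voters will conclude from it. This raises two questions: 1) Can a weak challenger gain by staying away? and 2) Whose preferences determine whether the candidates meet?

Klunover and Morgan (2020), henceforth KM, answer both in their main result, Proposition 1. They study an incumbent of known quality and a challenger who is privately informed about hers. The challenger always agrees to debate. The incumbent agrees if a mandatory debate would improve her chances of reelection, and refuses if it would harm them.

We give a shorter proof of this proposition, including its claim of uniqueness in pure strategies. As in KM, the prior has a density with full support, payoffs strictly increase with perceived quality, and the voter's beliefs are restricted (see section 2). The main step takes one paragraph. Let $l$ and $n$ be the voter's estimates of a challenger who loses and of one who refuses. If $n>l$, then a challenger whose true quality is $l$ is willing to debate, while one whose true quality is $n$ is willing to refuse. This is impossible, because the second is the better debater. Hence $n\le l$, and participation is weakly dominant for the challenger.

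After reviewing earlier work, we set out the model in section 2 and the results in section 3. Section 4 explains why the assumptions are needed, and section 5 concludes.

**Review of the literature**

The only earlier proof of the proposition that we know of is KM's. It first shows that winning a debate is good news, using the concavity of the contest success function and the Intermediate Value Theorem to locate the point at which prior and posterior densities cross. It then rules out an indifferent challenger, uses continuity to reduce the problem to two pooling strategies, and examines each of them by computing truncated densities. The insight that refusal looks worse than defeat is KM's. Our contribution is to prove the comparison first and directly, which makes the indifferent challenger, the classification of strategies and the truncation calculations unnecessary. In place of the crossing argument we use Chebyshev's classical covariance inequality (see Hardy et al., 1952), whose short proof is included.

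The underlying force is the unraveling of Grossman (1981) and Milgrom (1981), applied to a noisy test. The closest results on such tests also proceed through a cutoff type. Kartik et al. (2021, section 3) characterize equilibrium cutoffs when payoffs are linear in the posterior mean, and their bound on an interior cutoff excludes one when the test is free. Liu and Garg (2021, Lemma 4.1) obtain full participation in a Gaussian model by showing that any cutoff unravels. For self-selection into pass-fail tests, see also Bertola (2026). We use none of these results, nor any of KM's lemmas.

## 2. The Model

The incumbent's quality $q_I$ is common knowledge. The challenger privately knows her quality $q$, which we also call her type. It has a density $p$ with support $[0,\infty)$ and a finite mean $\bar q$.

Each candidate announces that she will participate in a debate (P) or that she will not (NP). We also say that she accepts or refuses. If both accept, the challenger wins the debate with probability $\theta(q)$, where the dependence on $q_I$ is suppressed and

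(1) $\quad\theta$ is strictly increasing, $\quad\lim_{q\to0}\theta(q)=\theta(0)=0,\quad\lim_{q\to\infty}\theta(q)=1.$

KM also assume that $\theta$ is differentiable and concave, which we do not need.

### 2.1 The voter

The voter elects the challenger if her estimate $x$ of $q$, that is, her posterior mean, satisfies $x-q_I>\varepsilon$. The shock $\varepsilon$ is independent and has a strictly increasing distribution function $G$. As in KM, an estimate $x$ gives the challenger the winning probability

$$g(x)=G(x-q_I).$$

When both candidates accept, the voter's belief before the debate is a density $\mu$ with a finite mean $a$. By Bayes' rule, her estimates after the challenger wins and loses are

(2) $\quad\displaystyle w=\frac{E_\mu[q\,\theta(q)]}{E_\mu[\theta(q)]},\qquad l=\frac{E_\mu[q\,(1-\theta(q))]}{E_\mu[1-\theta(q)]}.$

When only the challenger refuses, the voter's estimate is a number $n\ge0$.

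### 2.2 Timeline

1. The two announcements are made publicly and simultaneously.
2. If both are P, the debate takes place and its winner is observed.
3. The shock is drawn and the voter elects a candidate.

### 2.3 Candidates

Each candidate maximizes her probability of being elected. If a debate is held, this probability for a challenger of quality $q$ is

(3) $\quad u(q)=g(l)+\theta(q)\,[g(w)-g(l)].$

A strategy for the challenger is a measurable function $s$ giving the probability $s(q)$ that she accepts. It is a *best reply to P* if $s(q)=1$ whenever $u(q)>g(n)$ and $s(q)=0$ whenever $u(q)<g(n)$.

### 2.4 Beliefs

KM introduce their restrictions on beliefs in the course of their argument, and we collect them here. Beliefs are *admissible* if the following hold:

**(B1)** If the incumbent refuses, the voter's belief remains $p$.

**(B2)** If the incumbent accepts, the voter's beliefs are based on some best reply $s$ to P. That is, Bayes' rule applies to each announcement of the challenger that has positive probability under $s$.

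**(B3)** If acceptance has probability zero under this $s$, then $a\ge\bar q$.

Condition (B1) is the premise that KM call Fact 1. Condition (B2) is how they obtain the first row of their Table 1, which they use whatever the incumbent announces. It follows from equilibrium play whenever the incumbent accepts with positive probability. Condition (B3) weakens their assumption that an unexpected acceptance leaves $p$ unchanged or truncates it from the left.[^1]

An *equilibrium* consists of admissible beliefs and strategies that are best replies to each other, such that the beliefs agree with Bayes' rule on the path of play. In statements of uniqueness we refer to strategies, and identify those that differ only on a null set of types.

## 3. Results

### 3.1 Mandatory participation

If the debate is mandatory, then $\mu=p$. Let $w_m$ and $l_m$ be the resulting values of (2). The challenger's ex ante probability of being elected, which KM denote by $EG|D_m$, is

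(4) $\quad M=E_p[\theta(q)]\,g(w_m)+E_p[1-\theta(q)]\,g(l_m).$

A victory is good news and a defeat is bad news, whether or not the debate is mandatory:

***Lemma 1*** *For every density $\mu$ on $[0,\infty)$ with a finite mean $a$, we have $l<a<w$. Hence $u$ is strictly increasing, with limits $g(l)$ at zero and $g(w)$ at infinity.*

The proofs are collected in the appendix.

### 3.2 Equilibrium

***Lemma 2*** *Under any admissible beliefs, $n\le l$. Hence $u(q)>g(n)$ for all $q>0$, and $\mu=p$.*

The intuition is that each of the voter's estimates is itself a possible quality of the challenger. Since $l$ is an average of types who accept, type $l$ is at least as strong as one of them and is also willing to accept. Since $n$ is an average of types who refuse, type $n$ is at most as strong as one of them and is also willing to refuse. Type $n$ therefore cannot be the stronger of the two. The proof only has to add that, if $n>l$, both announcements are actually made.

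Table 1 gives the challenger's probability of being elected. The incumbent is elected with the complementary probability.

**Table 1**

| Incumbent / Challenger | P | NP |
|---|---|---|
| P | $u(q)$, with mean $M$ | $g(n)\le g(l_m)$ |
| NP | $g(\bar q)$ | $g(\bar q)$ |

The first column weakly dominates the second, so the incumbent only has to compare $M$ with $g(\bar q)$. This gives KM's main result.

***Proposition 1*** *In the model of section 2, with beliefs restricted by (B1)–(B3):*

*(i) If $M<G(\bar q-q_I)$, the unique equilibrium, pure or mixed, has both candidates announce P. A debate is held.*

*(ii) If $M>G(\bar q-q_I)$, the unique pure-strategy equilibrium has the incumbent announce NP and the challenger announce P. No debate is held in any equilibrium, pure or mixed.*

Note that both cases occur. Since $\bar q$ is the average of $w_m$ and $l_m$ with the weights in (4), case (i) holds when $g$ is strictly concave on $[l_m,w_m]$ and case (ii) holds when it is strictly convex there, as KM observe.

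## 4. The role of the assumptions

The proof does not use this section. Its purpose is to show that the restrictions above belong to the result and are not a price paid for a shorter argument.

*Beliefs.* None of (B1)–(B3) can simply be dropped. Without (B1), the voter could respond to the incumbent's unexpected refusal with the estimate $w_m$, which would sustain a debate in case (ii). Without the best-reply requirement in (B2), she could expect every type to refuse and set $n=\bar q$, so that refusal by both candidates would be an equilibrium in case (i). Without (B3), she could respond to an unexpected acceptance by conditioning $p$ on $[0,\bar q]$. Then $w<\bar q$, and refusal by every type would again be sustained.

*Support.* Suppose that the largest possible quality were $b<\infty$, and take $\mu=p$ and $n=\bar q$. Since $\theta(b)<1$ and $l_m<\bar q<w_m$, we can choose $G$ so that $u(b)<g(\bar q)$. Every type in the support then refuses, even though $M<g(\bar q)$.

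*Pure strategies.* KM claim uniqueness in pure strategies, and in case (ii) this qualification is necessary. If every type refuses with the same small probability, the incumbent still prefers NP and the challenger remains indifferent. These additional equilibria use weakly dominated strategies and have the same outcome.

## 5. Conclusion

Under the assumptions of section 2, KM's characterization follows from one inequality: the voter thinks no more highly of a challenger who refuses than of one who loses. The inequality can be proved by asking how two challengers would behave, namely those whose qualities equal these two estimates. What remains is a dominance argument in a two-by-two table.

## Appendix

**Proof of Lemma 1:** Since $\theta$ is strictly increasing and $\mu$ is a density,

$$0<E_\mu\big[(q-a)(\theta(q)-\theta(a))\big]=(w-a)\,E_\mu[\theta(q)]=(a-l)\,E_\mu[1-\theta(q)],$$

where the equalities use (2) and $E_\mu[q-a]=0$. Thus $l<a<w$. The claims about $u$ follow from (1) and (3). QED

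**Proof of Lemma 2:** Let $s$ be as in (B2), and suppose that $n>l$.

Refusal has positive probability, because $u(q)\to g(l)<g(n)$ as $q\to0$. Acceptance also has positive probability. Otherwise $n=\bar q\le a<w$ by (B2), (B3) and Lemma 1, so $u(q)\to g(w)>g(n)$ as $q\to\infty$, and all sufficiently strong types accept after all. By Bayes' rule, $n$ is therefore a weighted average of types who weakly prefer to refuse, and $l$ is a weighted average of types who weakly prefer to accept. Some type $q'\ge n$ belongs to the first group, and some type $q''\le l$ to the second. Hence

$$u(n)\le u(q')\le g(n)\le u(q'')\le u(l),$$

which contradicts $n>l$ because $u$ is strictly increasing.

Thus $n\le l$, and $u(q)>g(l)\ge g(n)$ for all $q>0$. All these types accept, so $\mu=p$. QED

**Proof of Proposition 1:** Admissible beliefs exist. Impose (B1), take $\mu=p$, and let the belief after the challenger alone refuses be $p$ conditioned on $[0,l_m]$. Then $n<l_m$, so $s\equiv1$ is a best reply to P and satisfies (B2) and (B3).

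Now fix any admissible beliefs. By Lemma 2, they give the payoffs in Table 1. Acceptance is always a best reply for the challenger, and it is the only one for $q>0$ if the incumbent accepts with positive probability. Both profiles in the proposition are therefore equilibria: the incumbent chooses the smaller of $M$ and $g(\bar q)$, and the belief $p$ on the path agrees with Bayes' rule. It remains to prove uniqueness.

(i) Whatever the challenger's strategy, the incumbent's P holds her to at most $E_p[u(q)]=M<g(\bar q)$. So the incumbent accepts, and hence so does the challenger.

(ii) If the incumbent accepted with positive probability, the challenger would accept, and NP would then be strictly better for the incumbent. So the incumbent refuses and no debate is held. Suppose that the challenger's strategy is pure. By (B1) and Bayes' rule, conditioning on her announcement leaves $p$ unchanged, so almost all types make the same announcement. It cannot be NP, since $g(n)\le g(l_m)<g(\bar q)$ would then lead the incumbent to accept. QED

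[^1]: KM also assume that an unexpected refusal leaves $p$ unchanged or truncates it from the right. Our uniqueness argument does not need this, and the beliefs in our existence argument satisfy it. Both halves of Proposition 1 therefore hold for their narrower class of beliefs as well.
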